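\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{A Phase Transition for the Intersection of the Geodesics for Directed Percolation in a Thin Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider directed last passage site percolation on an $n\times\lfloor n^{\alpha}\rfloor$ grid, $0<\alpha<1$, with i.i.d.~weights taking finitely many integer values, of span one and variance $\sigma^2$. Let $Z_n$ be the number of vertices of a geodesic that some other geodesic misses. We prove that $\E Z_n\sim n^{(1+\alpha)/2}/\sigma$, and that the typical behavior of $Z_n$ changes at $\alpha=1/3$. For $\alpha>1/3$, $Z_n/\E Z_n\to1$ in $L^1$. For $\alpha<1/3$, $Z_n/n^{2\alpha}$ converges in distribution to an explicit stable law of index $1/2$.
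\end{abstract}

\section{Introduction and statements of results}

When the weights of a first or last passage percolation model have atoms, geodesics are typically not unique. For directed last passage percolation with finitely many weight values, Duminil-Copin, Kesten, Nazarov, Peres and Sidoravicius \cite{DKNPS} showed that there are exponentially many geodesics in directions bounded away from the axes. For undirected first passage percolation, under subcriticality and moment assumptions, Nakajima \cite{Nak} proved a similar result. He also showed that the intersection and the union of all the geodesics have expected sizes linear in the distance. These results rely on local modifications, and give orders of magnitude in fixed directions.

In a sufficiently thin rectangle, the last passage time is well approximated by its Brownian counterpart and has Tracy--Widom fluctuations \cite{BS,BM}. The Brownian geodesic is almost surely unique, and its nearly optimal competitors were studied by Ganguly and Hammond \cite{GH}. However, the error in the approximation is much larger than the spacing between two possible path weights, so the approximation alone does not detect exact ties.

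The question studied here comes from the work of Houdr\'e and Xu \cite{HX} on the central moments of the last passage time in an $n\times\lfloor n^\alpha\rfloor$ grid. Their entropy argument involves the intersection $\mathcal G$ of all the geodesics, whose size they bound by the length of one path. Their weight-flipping argument involves the union of the geodesics, which they also replace by one path. How far are these two sets from a single path? For lattice weights, we find the mean discrepancy asymptotically for every $0<\alpha<1$, and its limit law for every such $\alpha\ne1/3$. We know of no earlier result giving even its order of magnitude.

Fix $0<\alpha<1$, let $m=\lfloor n^\alpha\rfloor$, and write $[n]=\{1,\dots,n\}$. The vertices of $[n]\times[m]$ carry i.i.d.~weights $w$, whose law does not depend on $n$. We assume that this law is supported on a finite subset of $\ZZ$ and has \emph{span one}, i.e., the differences between the points of its support generate $\ZZ$. Its mean is $\mu$ and its variance is $\sigma^2>0$. A \emph{geodesic} is a unit-step up-right path from $(1,1)$ to $(n,m)$ of maximal total weight. Let $\mathcal G$ and $\mathcal U$ be the intersection and the union of all the geodesics, and set
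\[
Z_n=n+m-1-Card(\mathcal G),\qquad D_n=Card(\mathcal U\setminus\mathcal G).
\]
Each geodesic thus has exactly $Z_n$ vertices that some other geodesic misses, and $D_n\ge2Z_n$.

\begin{thm}\label{thm:main}
Let the weights take finitely many integer values, with span one and variance $\sigma^2$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] If $0<\alpha<1$, then $\E Z_n\sim n^{(1+\alpha)/2}/\sigma$.
\item[(ii)] If $1/3<\alpha<1$, then $Z_n/n^{(1+\alpha)/2}\to1/\sigma$ in $L^1$.
\item[(iii)] If $0<\alpha<1/3$, then, with $\xi$ a standard normal variable,
\[
\frac{Z_n}{n^{2\alpha}}\longrightarrow\frac1{2\sigma^2\xi^2}\quad\text{in distribution.}
\]
\item[(iv)] If $\alpha=1/3$, then $\log Z_n/\log n\to2/3$ in probability.
\end{enumerate}
All four statements also hold with $D_n/2$ in place of $Z_n$.
\end{thm}

The typical size of $Z_n$ is therefore $n^{\min(2\alpha,(1+\alpha)/2)+o(1)}$, and for $\alpha<1/3$ the mean is carried by rare events. Here is a heuristic for the threshold. A geodesic has $m-1$ vertical steps, about $n/m$ apart. Sliding one of them changes the weight of the path by a random walk. The distance between the first and the last maximum of this walk has a tail of order $x^{-1/2}$, up to a cutoff near $n/m$. A sum of $m$ such independent distances is of order $m^2$ if $m^2\ll n/m$, and of order $m\sqrt{n/m}$ if $m^2\gg n/m$.

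Section \ref{sec:prelim} controls the nearly optimal paths, and shows that the possible vertical steps of the geodesics in a window can be predicted without looking inside the window. Section \ref{sec:proof} proves the theorem. There, a discrete integration by parts relates $Z_n$ to the last passage time and gives (i). Together with a bound on long ties, it gives (ii). A rearrangement of random walk excursions gives (iii) and (iv). The last section discusses what is left open.

\section{Preliminaries}\label{sec:prelim}

Put $N=n+m-1$ and $s=(N-1)/(m-1)$, so that $s\sim n^{1-\alpha}$ and $m\sqrt s\sim\sqrt{nm}$. Relabel the vertex $(x,y)$ as $(t,i)=(x+y-1,y)$, and call $t$ its \emph{column} and $i$ its \emph{row}. A path becomes a map $\gamma:[N]\to[m]$ with $\gamma(1)=1$, $\gamma(N)=m$ and increments in $\{0,1\}$. It \emph{jumps at level $i$ inside} an interval $W$ if $\gamma(t)=i$ and $\gamma(t+1)=i+1$ for some $t,t+1\in W$. Intervals are sets of integers, and from now on $|\cdot|$ also denotes cardinality.

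Extend the weights independently to $\ZZ^2$. All the paths have the same length, so we may use the centered weights $\omega=w-\mu$. Let $\omega(\gamma;W)=\sum_{t\in W}\omega(t,\gamma(t))$. Let $L(x,y)$ be the maximal centered weight of a path from $x$ to $y$, and let $L=L((1,1),(N,m))$. A path is \emph{$K$-optimal} if its weight is at least $L-K$.

The pointwise maximum and minimum of two geodesics are geodesics, so there is a highest geodesic $\pi^+$ and a lowest one $\pi^-$. A column $t$ is \emph{ambiguous} if $\pi^+(t)>\pi^-(t)$, and a \emph{bubble} is a maximal interval of ambiguous columns. Then $Z=Z_n$ is the number of ambiguous columns. We write $Z_W$ and $D_W$ for the contributions of the columns in $W$ to $Z$ and to $D=D_n$. Replacing the part of a geodesic in a bubble by the corresponding part of another geodesic gives a geodesic.

The constants $c,C>0$ do not depend on $n$ and may change from line to line, and $n$ is always large. We write $a\prec b$ if $a\le(\log n)^Cb$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in the parameters involved. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events may be intersected, and their complements may be ignored in expectations of polynomially bounded variables. We do so without further comment.

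Let $S$ be a sum of $b$ centered weights. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
|S|\le\sqrt b\log n\quad\text{w.o.p.}
\end{equation}
By Richter's local limit theorem \cite[Chapter 7]{IL}, as $b\to\infty$,
\begin{equation}\label{eq:llt}
\PP(S=y)=(1+o(1))\varphi_b(y),\qquad\varphi_b(y):=\frac{e^{-y^2/(2b\sigma^2)}}{\sqrt{2\pi b\sigma^2}},
\end{equation}
uniformly over $y\in\ZZ-b\mu$ with $|y|\le b^{3/5}$.

\subsection{Brownian Approximation}

Let $H_k$ be the upper left $k\times k$ corner of an infinite GUE matrix with entries of unit variance, and let $\lambda_k$ be its largest eigenvalue. For independent standard Brownian motions $B_j$, let
\[
\mathcal B(u,k)=\max_{0=u_0\le\dots\le u_k=u}\ \sum_{j=1}^k\big(B_j(u_j)-B_j(u_{j-1})\big).
\]
We use three known facts. First, for fixed $u$, the sequences $(\mathcal B(u,k))_{k\ge1}$ and $(\sqrt u\,\lambda_k)_{k\ge1}$ have the same law \cite{Bar}. Second,
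\begin{equation}\label{eq:LR}
\PP\big(|\lambda_k-2\sqrt k|\ge xk^{-1/6}\big)\le Ce^{-cx^{3/2}},\qquad k\ge1,\ x\ge0;
\end{equation}
see \cite{LR} for $x\le k^{2/3}$, larger $x$ being covered by Gaussian concentration. Third, $k^{1/6}(\lambda_k-2\sqrt k)$ converges to the Tracy--Widom law \cite{TW}, whose mean is negative. With (\ref{eq:LR}), this gives $\E\lambda_k\le2\sqrt k-ck^{-1/6}$ for large $k$.

\begin{lem}\label{lem:brown}
Fix $x\in\ZZ^2$ and write $L_{\ell,k}=L(x,x+(\ell,k))$, $0\le k\le\ell\le N$.
\begin{enumerate}
\item[(a)] W.o.p., $\big|L_{\ell,k}-2\sigma\sqrt{\ell(k+1)}\big|\prec\sqrt\ell\,(k+1)^{-1/6}+k+1$.
\item[(b)] If $C\le k\le\ell/2$, then $\E L_{\ell,k}\le2\sigma\sqrt{\ell(k+1)}-c\sqrt\ell\,k^{-1/6}+k\log^3n$.
\item[(c)] Let $\Delta_k=L_{\ell,k+1}-L_{\ell,k}$. If $k\ne k'$ are less than $\ell$, if $k,k'\prec1$, and if $K\ge1$, then
\[
\PP(\Delta_k\le K)\prec K/\sqrt\ell,\qquad\PP(\Delta_k\le K,\ \Delta_{k'}\le K)\prec K^2/\ell.
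\]
\end{enumerate}
\end{lem}

\begin{proof}
In the original coordinates, $L_{\ell,k}$ is the passage time across a rectangle of width $\ell-k$ with $k+1$ rows. Following \cite{BM}, apply the Koml\'os--Major--Tusn\'ady coupling \cite{KMT} to each row. W.o.p., up to time $2N$, the partial sums of the $j$-th row stay within $\log^2n$ of $\sigma B_j$, and $B_j$ oscillates by at most $\log n$ on unit intervals. Hence, w.o.p., for all $k\le\ell$,
\[
|L_{\ell,k}-\sigma\mathcal B(\ell-k,k+1)|\le C(k+1)\log^2n.
\]
Since $0\le\sqrt{\ell(k+1)}-\sqrt{(\ell-k)(k+1)}\le k+1$, (a) and (b) follow from the three facts above.

When $k\prec1$, the oscillation bound also gives $|L_{\ell,k}-\sigma\mathcal B(\ell,k+1)|\prec1$. So for (c) it is enough to bound the gaps $\lambda_{j+1}-\lambda_j$ from below. Let $v_j$ be a unit top eigenvector of $H_j$, and let $z_j$ be its inner product with the first $j$ entries of the last column of $H_{j+1}$. Given $H_j$, the variable $z_j$ is standard complex normal, so the $|z_j|^2$ are i.i.d.~exponential variables. The matrix $\lambda_{j+1}I-H_{j+1}$ is nonnegative definite. The determinant of its compression to the span of $(v_j,0)$ and of the last basis vector is thus nonnegative, which gives
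\[
\lambda_{j+1}-\lambda_j\ge|z_j|^2/(2\|H_{j+1}\|).
\]
For $j\prec1$ we have $\|H_{j+1}\|\prec1$ w.o.p., and (c) follows.
\end{proof}

\subsection{Geometry of Nearly Optimal Paths}

The next lemma uses the familiar multiscale curvature argument, which goes back to \cite{New}.

\begin{lem}\label{lem:slope}
W.o.p., for every $\sqrt s$-optimal path $\gamma$ and all $1\le t\le t+\ell\le N$,
\[
|\gamma(t+\ell)-\gamma(t)-\ell/s|\prec1+(\ell/s)^{3/4}+\ell s^{-5/4}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:brown}(a), there is a positive power $\Lambda_0$ of $\log n$ such that, w.o.p.,
\[
|L(x,x+(\ell,k))-2\sigma\sqrt{\ell k}|\le\Lambda_0(\sqrt\ell+k)
\]
throughout the grid, for $\ell\ge1$. For $I=[t,t+\ell]$, put $k=\gamma(t+\ell)-\gamma(t)$ and $y=y(I)=\sqrt{sk/\ell}$. Suppose that $\ell\ge s$ and $y\le2$. Split $I$ into two intervals with a common endpoint and with parameters $(\ell',k',y')$ and $(\ell'',k'',y'')$, where $\ell'\ge\ell/2$. On $I$, the path $\gamma$ is within $\sqrt s$ of the optimum between its endpoints, so
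\[
\sqrt{\ell k}-\sqrt{\ell'k'}-\sqrt{\ell''k''}\le C\Lambda_0(\sqrt\ell+k).
\]
The left side multiplied by $2y\sqrt s$ equals $\ell'(y'-y)^2+\ell''(y''-y)^2$. As $k\le4\ell/s$, we get
\begin{equation}\label{eq:step}
|y'-y|\le C\sqrt{\Lambda_0}\,\big((s/\ell)^{1/4}+s^{-1/4}\big).
\end{equation}

Now take $I$ with $\ell\ge s\Lambda_0^3$. Enlarge it step by step to $[N]$, first to the right and then to the left, doubling its length each time except when an end of $[N]$ is reached. Start from $y([N])=1$ and apply (\ref{eq:step}) down this chain. The errors sum to at most
\[
C\sqrt{\Lambda_0}\,\big((s/\ell)^{1/4}+s^{-1/4}\log n\big)=o(1),
\]
so the condition $y\le2$ persists. Since $k-\ell/s=(y^2-1)\ell/s$, the claim holds for $I$. A shorter interval is contained in one with $\ell=\lceil s\Lambda_0^3\rceil$, and so has $k\prec1$.
\end{proof}

Fix an integer $\Lambda$, with $\log^2n\le\Lambda\prec1$, such that w.o.p.~every $\sqrt s$-optimal path has fewer than $\Lambda$ jumps inside any interval of at most $s$ columns. By (\ref{eq:hoeff}), w.o.p.,
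\begin{equation}\label{eq:local}
|\omega(\gamma;W)|\le\Lambda^2\sqrt{|W|}
\end{equation}
for every interval $W$ and every path $\gamma$ with fewer than $\Lambda$ jumps inside $W$.

For an interval $W$, the best weight of a path that stays in row $i$ on $W$ has the form
\begin{equation}\label{eq:aS}
a_i+S_i,\qquad S_i=\sum_{t\in W}\omega(t,i),
\end{equation}
where $a_i$ depends only on the columns outside $W$. Rows for which there is no such path are left out.

\begin{lem}\label{lem:rows}
Let $K=\lceil\Lambda^{-2}\sqrt s\,\rceil$. W.o.p., in any interval of at most $s$ columns, the total number of rows visited by $K$-optimal paths is $\prec1$. In particular, $D_W\prec Z_W$ for all $W$.
\end{lem}

\begin{proof}
We may assume that the interval has $\lfloor s\rfloor$ columns, so it contains $\Lambda$ disjoint intervals of $b=\lfloor s/\Lambda\rfloor$ columns. A $K$-optimal path stays in a single row on one of them, and stays within $\Lambda$ of that row on the whole interval. So it suffices to fix $W$ with $|W|=b$, to condition on the $a_i$, and to show that w.o.p.~at most $6\Lambda$ of the independent variables $a_i+S_i$ are within $K$ of their maximum. We may assume that there are more than $\Lambda$ such variables.

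For $y\in\ZZ-N\mu$, let $f(y)=\sum_i\PP(a_i+S_i\ge y)$. Since $K\log n=o(\sqrt b)$, (\ref{eq:hoeff}) and (\ref{eq:llt}) give $f(y-K)\le2f(y+1)+1$ for every $y$. Take the largest $y$ with $f(y)\ge\Lambda$. The maximum is below $y$ with probability at most $e^{-\Lambda}$. On the other hand $f(y-K)\le3\Lambda$, so by Chernoff's bound, w.o.p.~at most $6\Lambda$ of the variables are at least $y-K$.
\end{proof}

\subsection{Predicting the Jumps in a Window}

Let $\omega^*$ be an independent copy of $\omega$. Let $\cF_W$ be the $\sigma$-field generated by $\omega^*$ and by the weights $\omega$ in the columns outside $W$. Put $\ell_0=\lfloor s\Lambda^{-10}\rfloor$. A \emph{$b$-partition} is a partition of $[N]$ into intervals, called \emph{windows}, of $b$ columns each, except that the first and the last may be shorter.

\begin{prop}\label{prop:predict}
For each interval $W\subset[N]$ with $|W|\le\ell_0$, there are $\cF_W$-measurable sets $\cJ_W\subset\cR_W\subset[m]$, with $|\cR_W|\prec1$, such that the following holds. W.o.p., every geodesic stays in the rows $\cR_W$ on $W$, and jumps inside $W$ only at levels in $\cJ_W$. Moreover, for any $b$-partition with $b\le\ell_0$,
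\begin{equation}\label{eq:count}
\sum_W\PP(\cJ_W\ne\emptyset)\prec m,\qquad\sum_W\PP(|\cJ_W|\ge2)\prec1+\frac{mb}s.
\end{equation}
\end{prop}

\begin{proof}
Write $W=[t_1,t_2]$. Let $\ell^-=\min(\ell_0,t_1-1)$, $\ell^+=\min(\ell_0,N-t_2)$ and $\widetilde W=[t_1-\ell^-,t_2+\ell^+]$. Let $\omega'$ equal $\omega^*$ on the columns in $\widetilde W$, and $\omega$ elsewhere. Define $\cR_W$ as the set of rows visited on $\widetilde W$ by the $\Lambda^{-2}\sqrt s$-optimal paths for $\omega'$. If this set is larger than Lemma \ref{lem:rows} allows, take $\cR_W=\emptyset$ instead. Apply (\ref{eq:local}), in both environments, to the geodesics of both environments. It shows that w.o.p.~every geodesic for $\omega$ is $4\Lambda^2\sqrt{3\ell_0}$-optimal for $\omega'$. Hence it stays in $\cR_W$ on $W$.

We next give a necessary condition for a jump, in terms of the columns to the left of $W$. If $\ell^-\le\Lambda^2$, let $E_i^-$ be the whole space. Otherwise put $v=t_1-\ell^-$ and $u=t_1-1$, and let $E_i^-$ be the event that
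\begin{equation}\label{eq:gap}
L((v,j),(u,i+1))-L((v,j),(u,i))\le3\Lambda^2\sqrt{|W|}
\end{equation}
for all $j\in[i-4\Lambda,i-\Lambda]$.

We claim that, w.o.p., $E_i^-$ holds whenever a geodesic $\gamma$ jumps at level $i$ inside $W$. Let $x=(v,\gamma(v))$, and note that $i-\Lambda<\gamma(v)\le\gamma(u)\le i$. Compare $\gamma$ with the path which goes optimally from $x$ to $(u,i+1)$, and then follows row $i+1$ until it meets $\gamma$. By (\ref{eq:local}),
\[
L(x,(u,i+1))\le L(x,(u,\gamma(u)))+2\Lambda^2\sqrt{|W|}.
\]
A path from $x$ to $(u,\gamma(u))$ can be redirected to $(u,i)$ by changing at most its last $\Lambda$ vertices. So $L(x,(u,\gamma(u)))\le L(x,(u,i))+C\Lambda$, and (\ref{eq:gap}) holds for $j=\gamma(v)$. For smaller $j$, any path from $(v,j)$ to $(u,i+1)$ meets any path from $x$ to $(u,i)$. Exchanging their tails shows that the left side of (\ref{eq:gap}) is at most its value at $j=\gamma(v)$. This proves the claim.

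Define $E_i^+$ symmetrically, using the columns to the right of $W$ and the rotation of the grid by $180$ degrees. Set
\[
\cJ_W=\{i\in\cR_W:\ E_i^-\cap E_i^+\text{ holds}\}.
\]

Let $|W|\le b$ and $p_\pm=\min(1,\sqrt{b/\ell^\pm})$. Lemma \ref{lem:brown}(c) gives $\PP(E_i^-)\prec p_-$. It also gives $\PP(E_i^-\cap E_{i'}^-)\prec p_-^2$ for $i<i'$. Indeed, if $i'\le i+3\Lambda$, use the common starting row $i-\Lambda$. Otherwise use the starting rows $i-\Lambda$ and $i'-\Lambda$, for which the two inequalities involve disjoint sets of rows.

The set $\cR_W$ and the two families $(E_i^-)_i$ and $(E_i^+)_i$ are independent. Therefore
\[
\PP(\cJ_W\ne\emptyset)\prec p_-p_+,\qquad\PP(|\cJ_W|\ge2)\prec(p_-p_+)^2.
\]
At most $N/b$ windows have $\ell^-=\ell^+=\ell_0$, and for these $p_-p_+=b/\ell_0$. The sum of $p_-p_+$ over the other windows is at most $C\sqrt{b/\ell_0}\sum_{j\le\ell_0/b+2}j^{-1/2}\le C$. This proves (\ref{eq:count}).
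\end{proof}

\begin{lem}\label{lem:window}
We have $\E Z\le C\sqrt{nm}$. If $W$ is an interval with $|W|\le s$ and $E\in\cF_W$, then, up to a negligible error,
\[
\E(D_W\one_E)\prec\sqrt{|W|}\ \PP(E).
\]
\end{lem}

\begin{proof}
Fix all the weights except that of one vertex $v$, and let $\E_v$ denote integration in $\omega(v)$. There is a threshold $T\in[-\infty,\infty]$ such that $v$ is on every geodesic when $\omega(v)>T$, and on none when $\omega(v)<T$. The indicators $\one(v\in\pi^\pm)$ are thus nondecreasing in $\omega(v)$. If $v\in\pi^+\setminus\pi^-$ for some value of $\omega(v)$, that value is $T$. As the support has another point, at least one of the two indicators is then nonconstant, and so its covariance with $\omega(v)$ is at least some $c>0$. Hence
\[
\E_v\one(v\in\pi^+\setminus\pi^-)\le C\,\E_v\big[\omega(v)\big(\one(v\in\pi^+)+\one(v\in\pi^-)\big)\big].
\]
Summing over the vertices in the columns of any interval $W$ gives
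\[
\E(Z_W\one_E)\le C\,\E\big[(\omega(\pi^+;W)+\omega(\pi^-;W))\one_E\big].
\]
For the first claim, take $W=[N]$ and use Lemma \ref{lem:brown}(a). For the second, use (\ref{eq:local}) and Lemma \ref{lem:rows}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Integration by Parts and the Mean}

The next proposition is a zero-temperature lattice analogue of the Gaussian integration by parts that relates energy and overlap for directed polymers (see, e.g., \cite{CH}).

\begin{prop}\label{prop:ibp}
We have $\E(D-2Z)=o(\sqrt{nm})$. Moreover, let $\phi:\mathbb R\to[-1,1]$ be Lipschitz and let $\Psi=\phi(Z/\sqrt{nm})$. Then
\[
\big|\E[(2\sigma^2Z-L)\Psi]\big|\le o(\sqrt{nm})+2\sigma^2\,\E\sum_I|I|\min\Big(2,\frac{\|\phi\|_{Lip}|I|}{\sqrt{nm}}\Big),
\]
where the sum is over the bubbles.
\end{prop}

\begin{proof}
Take a $b$-partition with $b=\lfloor s^{3/4}\rfloor$. Call a window $W$ \emph{quiet} if $|W|=b$ and $\cJ_W=\emptyset$; this event belongs to $\cF_W$. By (\ref{eq:local}), (\ref{eq:count}) and Lemma \ref{lem:window},
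\begin{equation}\label{eq:noisy}
\sum_W\E\big[|\omega(\pi^+;W)|+D_W;\ W\text{ not quiet}\big]\prec m\sqrt b,
\end{equation}
and so the left side is $o(\sqrt{nm})$.

On a quiet window, w.o.p., every geodesic stays in one row. In the notation (\ref{eq:aS}), the rows used by the geodesics then form the set $\mathcal M\subset\cR_W$ of maximizers of $a_i+S_i$, and $D_W-2Z_W=b(|\mathcal M|-2)_+$. Given $\cF_W$, three specified rows tie with probability at most $C/b$. As $|\cR_W|\prec1$, the quiet windows contribute $\prec N/b\sim ms^{1/4}$ to $\E(D-2Z)$. With (\ref{eq:noisy}), this proves the first claim.

For the second claim, we use that, up to a negligible error,
\begin{equation}\label{eq:stein}
\E[S_i;\ S_i>T]=(1+o(1))\,b\sigma^2\,\PP(S_i=T),
\end{equation}
uniformly over $T\in(\ZZ-b\mu)\cup\{\pm\infty\}$. To see this for $0\le T\le\sqrt b\log n$, apply (\ref{eq:llt}) and compare $\sum_{y>T}y\varphi_b(y)$ with $\int_T^\infty y\varphi_b(y)dy=b\sigma^2\varphi_b(T)$. The integrand is unimodal, so the difference is $O((\sqrt b+T)\varphi_b(T))$. For $-\sqrt b\log n\le T<0$, argue in the same way with $\E[S_i;S_i>T]=\E[-S_i;S_i\le T]$. For all other $T$, both sides are negligible.

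Let $T_i=\max_{j\ne i}(a_j+S_j)-a_i$. It does not involve $S_i$, and it lies in the set just described because path weights differ by integers. Let $Z^{(i)}$ be the number of columns at which the best paths staying in row $i$ on $W$ disagree, and let $\Psi_i=\phi(Z^{(i)}/\sqrt{nm})$. Both are $\cF_W$-measurable. On a quiet window, w.o.p.,
\begin{align*}
D_W&=b\sum_i\one(S_i=T_i),\\
\omega(\pi^+;W)\Psi&=\sum_iS_i\one(S_i>T_i)\Psi_i+O\big(b^{-1/2}\log n\big)D_W,
\end{align*}
where the error term accounts for the case $|\mathcal M|\ge2$. Integrate the $i$-th summand in $S_i$, using (\ref{eq:stein}), and then sum over $W$. By (\ref{eq:noisy}), and since $\E D=O(\sqrt{nm})$,
\[
\E(L\Psi)=\sigma^2\sum_W\E\Big[b\sum_i\one(S_i=T_i)\Psi_i;\ W\text{ quiet}\Big]+o(\sqrt{nm}).
\]

If $W$ is quiet and $S_i=T_i$, then w.o.p.~$W$ lies in a bubble $I$, and some geodesic follows row $i$ on $W$. Any other geodesic can be made to do so by a change within $I$. Hence $|Z-Z^{(i)}|\le|I|$. Replacing $\Psi_i$ by $\Psi$ therefore costs at most
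\[
\sigma^2\,\E\sum_ID_I\min\big(2,\|\phi\|_{Lip}|I|/\sqrt{nm}\big),
\]
and it turns the main term into $\sigma^2\E(D\Psi)+o(\sqrt{nm})$. Finally, $\sum_I(D_I-2|I|)=D-2Z$ is a sum of nonnegative terms, so the first claim completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(i)}]
By Lemma \ref{lem:brown}(a),
\begin{equation}\label{eq:L}
\E|L-2\sigma\sqrt{nm}|=o(\sqrt{nm}).
\end{equation}
Taking $\phi\equiv1$ in Proposition \ref{prop:ibp} gives $\E Z\sim\E D/2\sim\sqrt{nm}/\sigma$.
\end{proof}

\subsection{Long Bubbles and the Law of Large Numbers}

To use a nonconstant $\phi$, we must show that bubbles much longer than $s$ contribute little to $\E Z$. In this subsection,
\[
h=\lfloor n^\eta\rfloor,\qquad\text{where }0<\eta\le\min(\alpha,1-\alpha)/20\text{ is fixed.}
\]
We show that $\pi^+$ and $\pi^-$ are rarely more than $h$ rows apart, and that in a long bubble they often have to be. The first step adapts to a tube the reversed Lipschitz argument of \cite{HX}, which originates in \cite{LM}.

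\begin{lem}\label{lem:far}
Uniformly in $t\in[N]$, $\ \PP(\pi^+(t)-\pi^-(t)>h)\prec s^{-1/2}h^{-1/8}$.
\end{lem}

\begin{proof}
Let $W\subset[N]$ be an interval of $\ell=\lfloor h^{5/4}s\rfloor$ columns containing $t$. For the multiples $j$ of $\lfloor h/8\rfloor$ in $[0,m]$, consider the tubes
\[
\cT_j=\{(u,i):\ u\in W,\ |i-j-(u-t)/s|\le h/4\}.
\]
Each has at most $h\ell$ vertices. Let $A_j$ be the best weight of a path which stays in $\cT_j$ on $W$, and let $A_j'$ be the best weight of a path which avoids $\cT_j$. Let $E_j=\{A_j=A_j'>-\infty\}$, and let $G_j$ be the event that every geodesic meets $\cT_j$.

By Lemma \ref{lem:slope}, w.o.p.~every geodesic $\gamma$ satisfies $|\gamma(u)-\gamma(t)-(u-t)/s|\le h/8$ on $W$. This has two consequences. First, $\sum_j\PP(G_j)\le C$. Second, w.o.p.~the event in the lemma implies $E_j$ for some $j$ within $h/8$ of $\pi^+(t)$. Put $M=\lfloor\Lambda^{-2}\sqrt{\ell/h}\rfloor$, so that $1/M\prec s^{-1/2}h^{-1/8}$. It now suffices to show, up to a negligible error, that
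\begin{equation}\label{eq:sprinkle}
M\,\PP(E_j)\le4\,\PP(G_j).
\end{equation}

We may assume that both classes of paths are nonempty. Let $\omega^0=\omega$. For $0\le a<M$, obtain $\omega^{a+1}$ from $\omega^a$ by setting each weight in $\cT_j$ to the maximal value, independently with probability $\Lambda/\ell$. The density of the law of $\omega^a$ with respect to that of $\omega$ is $\prod_{v\in\cT_j}(1+\epsilon_ag_v)$. Here $0\le\epsilon_a\le\Lambda^{-1}(h\ell)^{-1/2}$ and $g_v=p^{-1}\one(\omega(v)\text{ is maximal})-1$, where $p$ is the probability of the maximal value. Under either law, $|\sum_vg_v|\le\sqrt{h\ell}\log n$ w.o.p., and the density is then $1+o(1)$. So, up to negligible errors, the probabilities of any event for $\omega^a$ and for $\omega$ are within a factor $2$ of each other.

A path staying in $\cT_j$ has at most $2h^{5/4}$ jumps inside $W$, so there are $e^{o(\ell)}$ possible restrictions of such paths to $W$. By a union bound, w.o.p.~each of them contains at least $c\ell$ nonmaximal weights. This holds for $\omega$, and hence for every $\omega^a$. Given $\omega^a$, fix a path attaining $A_j$. With probability at least $1-e^{-c\Lambda}$, one of its weights is raised at the next step.

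Thus, w.o.p., $A_j(\omega^a)$ is strictly increasing in $a$, whereas $A_j'(\omega^a)$ is constant. So $\omega^a\in E_j$ for at most one $a<M$, and if there is one, then $\omega^M\in G_j$. Taking expectations gives (\ref{eq:sprinkle}).
\end{proof}

The next lemma is a version, for thin rectangles, of the attractiveness of geodesics proved by Dembin, Elboim and Peled \cite[Proposition 1.7]{DEP}. The idea of conditioning on one geodesic and applying Harris' inequality is taken from there.

Now put $k=h^4$ and $\ell=\lfloor ks\rfloor$. Cut $[N]$ into consecutive disjoint \emph{blocks} $W_j=[t_j,t_j+\ell]$, ignoring the remainder. A block is \emph{wide} if $\pi^+-\pi^->h$ at one of its two end columns.

\begin{lem}\label{lem:close}
W.o.p., among any $h$ consecutive blocks contained in one bubble, at least $h/(\log n)^C$ are wide.
\end{lem}

\begin{proof}
Given the weights on a path $\gamma$, the event $\{\pi^+=\gamma\}$ is decreasing in the other weights. By Harris' inequality and Strassen's theorem, there is thus an environment $\hat\omega$ with $\omega\le\hat\omega$ off $\pi^+$, which has the original i.i.d.~law conditionally on $\pi^+$.

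Let $k_j^\pm$ be the number of jumps of $\pi^\pm$ inside $W_j$. By Lemma \ref{lem:slope}, $k_j^\pm=(1+o(1))k$ w.o.p. Let $\hat L_j$ be the passage time for $\hat\omega$ from $(t_j,\pi^+(t_j)-h)$ to $(t_j+\ell,\pi^+(t_j+\ell))$. Set
\[
Y_j=\omega(\pi^-;W_j)-2\sigma\sqrt{\ell(k_j^-+1)},\qquad\hat Y_j=\hat L_j-2\sigma\sqrt{\ell(k_j^++h+1)},
\]
and let $Q=h^{4/3}\sqrt s\sim\sqrt\ell\,k^{-1/6}$. Since $h^5\le Cs^{1/4}$, the error terms linear in the number of rows in Lemma \ref{lem:brown} are $o(Q)$ in all that follows. Part (a) of that lemma gives $|Y_j|+|\hat Y_j|\prec Q$ w.o.p.

Fix $h$ consecutive blocks, and let all sums below run over them. Given $\pi^+$, the $\hat Y_j$ are independent, and w.o.p.~their conditional means are at most $-cQ$, by Lemma \ref{lem:brown}(b). Truncation and Hoeffding's inequality yield, w.o.p.,
\begin{equation}\label{eq:up}
\sum_j\hat Y_j\le-chQ.
\end{equation}
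On the other hand, $\pi^-$ is optimal across the union of these blocks. There it makes at least $h\ell$ steps, of which $k_*\ge\sum_jk_j^-$ are jumps. By Lemma \ref{lem:brown}(a), it collects at least $2\sigma\sqrt{h\ell k_*}-(\log n)^Ch^{1/3}Q$. By the Cauchy--Schwarz inequality,
\[
\sum_j\sqrt{\ell(k_j^-+1)}\le\sqrt{h\ell(k_*+h)}\le\sqrt{h\ell k_*}+Ch\sqrt s.
\]
Therefore, w.o.p.,
\begin{equation}\label{eq:low}
\sum_jY_j\ge-o(hQ).
\end{equation}

Suppose that $W_j$ lies in a bubble and is not wide. On $W_j$ the path $\pi^-$ avoids $\pi^+$, so its weight for $\omega$ is at most its weight for $\hat\omega$. Changing $O(k)$ of its vertices near the two ends of $W_j$ makes it admissible for $\hat L_j$. Also, $0\le k_j^++h-k_j^-\le2h$. Hence
\[
Y_j\le\hat Y_j+Ck+Ch\sqrt s=\hat Y_j+o(Q).
\]
For a wide block we still have $Y_j\le\hat Y_j+(\log n)^CQ$. Comparing (\ref{eq:up}) with (\ref{eq:low}) proves the lemma.
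\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(ii)}]
A bubble $I$ with $|I|\ge4h^5s$ contains at least $c|I|/(h\ell)$ disjoint groups of $h$ consecutive blocks. By Lemma \ref{lem:close}, w.o.p., $|I|\prec\ell\cdot\#\{\text{wide blocks in }I\}$. There are at most $N/\ell$ blocks, so Lemma \ref{lem:far} gives
\[
\E\sum_{I:\,|I|\ge4h^5s}|I|\prec Ns^{-1/2}h^{-1/8}\sim\sqrt{nm}\,h^{-1/8}.
\]
Since $\alpha>1/3$, we can choose $\eta$ so small that $h^5s=o(\sqrt{nm})$. As $\E Z=O(\sqrt{nm})$, the bound in Proposition \ref{prop:ibp} is then $o(\sqrt{nm})$ for every fixed $\phi$.

Take $\phi(x)=\max(-1,\min(1,x-1/\sigma))$ and put $U=Z/\sqrt{nm}-1/\sigma$. With (\ref{eq:L}), we get $\E[|U|\min(1,|U|)]\to0$, and so $\E|U|\to0$. The statement for $D$ follows from $\E(D-2Z)=o(\sqrt{nm})$.
\end{proof}

\subsection{Moving Excursions and the Stable Limit}

In this subsection $\alpha\le1/3$. Fix $\beta\in(0,\alpha]$ with $2\beta<1-\alpha$, and set
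\[
\delta=\frac{\min(\beta,1-\alpha-2\beta)}{20},\qquad\kappa=\lfloor n^{2\beta+3\delta}\rfloor,\qquad b=\lfloor n^{2\beta+10\delta}\rfloor\le\ell_0.
\]
Fix also $A\ge1$. All estimates will be uniform over
\begin{equation}\label{eq:range}
n^{-2\beta-2\delta}\le\theta\le An^{-2\beta}.
\end{equation}
In this range $e^{-\theta\kappa}$ is negligible. Our aim is an approximate differential equation for the Laplace transform of $Z$.

\begin{prop}\label{prop:laplace}
Uniformly over (\ref{eq:range}),
\[
\E\big(Ze^{-\theta Z}\big)=\frac m{2\sigma\sqrt\theta}\big(\E e^{-\theta Z}+o(1)\big).
\]
Moreover, $\E[D-2Z;\ Z\le\kappa]=o(mn^\beta)$.
\end{prop}

Fix a window $W=[t_0,t_0+b-1]$ and a level $i$, and consider the random walk
\[
R(p)=\sum_{u=1}^p\big(\omega(t_0+u,i)-\omega(t_0+u,i+1)\big),\qquad p\ge0.
\]
For $k\ge1$, call $(p,p+k]$ an \emph{excursion} if $R\le R(p)$ on it and $R(p+k)=R(p)$. In that case let $\rho(p,k)=\min\{j\ge1:R(p+j)=R(p)\}$, and otherwise let $\rho(p,k)=0$. Put
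\[
\Gamma_p=\sum_{k=1}^\kappa\rho(p,k)e^{-\theta k}.
\]

\begin{lem}\label{lem:exc}
W.o.p., the sum of the $\Gamma_p$ over any $\kappa$ consecutive values of $p$ in $[0,b)$ is $\prec\kappa^{3/2}$, and
\[
\frac1b\sum_{p=0}^{b-1}\Gamma_p=\frac{1+o(1)}{2\sigma\sqrt\theta}.
\]
\end{lem}

\begin{proof}
We compute the mean by cyclic shifts, as in Spitzer \cite{Spi}. Take $k$ increments with sum zero. Their cyclic shifts which are excursions are those starting at a maximum of the partial sums, and $\rho$ is then the cyclic distance to the next maximum. These distances sum to $k$, so
\[
\E\rho(0,k)=\PP(R(k)=0).
\]
The steps of $R$ have span one and variance $2\sigma^2$, and can be zero. This probability is therefore asymptotic to $(4\pi\sigma^2k)^{-1/2}$. Since $\theta\to0$ and $\theta\kappa\to\infty$, it follows that $\E\Gamma_p\sim1/(2\sigma\sqrt\theta)$.

The number of excursions starting at $p$ is dominated by a geometric variable, so it is at most $\log^2n$ w.o.p. They all have the same value $\rho_p$ of $\rho$, and $\Gamma_p=0$ unless $\rho_p\le\kappa$. The intervals $(p,p+\rho_p]$ with a given value of $R(p)$ are disjoint. Over $\kappa$ consecutive times, $R$ takes $\prec\sqrt\kappa$ values w.o.p. The corresponding sum of the $\Gamma_p$ is thus $\prec\kappa^{3/2}$.

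Finally, split $[0,b)$ into groups of $\kappa$ consecutive values. The even-numbered group sums are independent, and so are the odd-numbered ones. By truncation and Hoeffding's inequality, w.o.p.~the average of the $\Gamma_p$ differs from its mean by $\prec\kappa/\sqrt b\sim n^{\beta-2\delta}$. This is enough, as $\theta^{-1/2}\ge cn^\beta$.
\end{proof}

Let $\cA_{W,i}$ be the event that $\cJ_W=\{i\}$ and that every geodesic jumps at level $i$ inside $W$. Let $\tau\le\tau'$ be the first and the last maximizer of $R$ on $[0,b-2]$, and let $X=X_{W,i}=\tau'-\tau$.

\begin{lem}\label{lem:move}
W.o.p., on $\cA_{W,i}$ we have $Z_W=X$ and $D_W=2X$. Up to a negligible error,
\[
\E\big[(b-2-X)Xe^{-\theta Z};\ \cA_{W,i}\big]=\E\Big[e^{-\theta Z}\sum_{(p,k)}\rho(p,k)e^{-\theta k};\ \cA_{W,i}\Big],
\]
where the sum is over the pairs such that $[p,p+k]\subset[0,b-2]\setminus[\tau,\tau']$.
\end{lem}

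\begin{proof}
Restrict the maximization to the paths with no jump inside $W$, except possibly at level $i$. On $\{\cJ_W=\{i\}\}$, this leaves the set of geodesics unchanged w.o.p. We prove the statements exactly for the restricted model. Condition on $\cF_W$ and on the two end columns of $W$.

A path that jumps inside $W$ goes from $(t_0,i)$ to $(t_0+b-1,i+1)$. Its weight on the $b-2$ interior columns is the sum of row $i+1$ plus $R(p)$, where $t_0+p$ is its last column in row $i$. A path that does not jump collects a row sum. So $\cA_{W,i}$ depends on the interior columns only through the row sums and $\max R$. On this event $Z_W=X$ and $D_W=2X$, and $Z-X$ does not depend on the interior columns. Any permutation of these columns that preserves $\max R$ therefore preserves $\cA_{W,i}$, $Z-X$ and the probability of the configuration.

Consider the triples made of a configuration in $\cA_{W,i}$, a maximizer $u<\tau'$ of $R$, and a position $p$ specified as follows. Put $k=\tau'-u$ and remove the interior columns $u+1,\dots,u+k$, which form an excursion. The shortened walk has the same maximum, and its first and last maximizers are $\tau$ and $u$. The position $p$ is any element of $[0,b-2-k]\setminus[\tau,u]$, a set of size $b-2-X$. Give the triple the weight $\rho(u,k)$. This is the distance from $u$ to the next maximizer, so the triples of a given configuration have total weight $(b-2-X)X$.

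Now reinsert the removed columns after position $p$. At $p$ the shortened walk is strictly below its maximum, so no maximizer is created. In the new configuration, $\max R$ is unchanged, $X$ and $Z$ have decreased by $k$, and $(p,p+k]$ is an excursion with the same value of $\rho$. Also, $[p,p+k]$ is disjoint from the new interval $[\tau,\tau']$.

This map is a bijection onto the configurations in $\cA_{W,i}$ with such a marked excursion. Its inverse removes the marked excursion and inserts it after the last maximizer. Summing over both sides of the bijection proves the identity.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:laplace}}]
Take a $b$-partition whose offset is uniform modulo $b$ and independent of the weights. Summing over its windows of full length and over all levels, put
\[
V=\sum_{W,i}\one_{\cA_{W,i}}\le m-1,\qquad Z^\circ=\sum_{W,i}X_{W,i}\one_{\cA_{W,i}}.
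\]
W.o.p., $Z^\circ\le Z\le D/2$. We first show that
\begin{equation}\label{eq:most}
\E[D-2Z^\circ;\ Z\le\kappa]=o(mn^\beta),\qquad\E[m-1-V;\ Z\le\kappa]=o(m).
\end{equation}
Call $W$ \emph{bad} if $|W|<b$ or $|\cJ_W|\ge2$. By (\ref{eq:count}), the expected number of bad windows is $\prec1+mb/s$, and $1+mb/s\le Cmn^{-10\delta}$. Note also that, given the weights, an interval of at most $\kappa+2$ columns is cut by the partition with probability at most $2\kappa/b$.

Suppose that a bubble and its two neighboring columns lie in a single window $W$ that is not bad. All the geodesics agree at these two columns, and they jump in between. So w.o.p.~$\cA_{W,i}$ holds for some $i$, and the bubble contributes nothing to $D-2Z^\circ$. By Lemmas \ref{lem:rows} and \ref{lem:window}, the remaining bubbles give
\[
\E[D-2Z^\circ;\ Z\le\kappa]\prec\kappa^2/b+\sqrt b\,mn^{-10\delta}\le Cmn^{\beta-4\delta}.
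\]

Similarly, for each level $i$, the jumps at level $i$ of all the geodesics lie inside an interval of at most $Z+2$ columns. If this interval is contained in a window $W$ that is not bad, then w.o.p.~$\cA_{W,i}$ holds. A bad window accounts for fewer than $\Lambda$ levels. Hence $\E[m-1-V;Z\le\kappa]\prec m\kappa/b+mn^{-10\delta}$, and (\ref{eq:most}) is proved.

In Lemma \ref{lem:move}, the event $\{Z>\kappa\}$ and the terms with $k>\kappa$ contribute negligibly. When $X\le\kappa$, the remaining sum on the right differs from $\sum_{p<b}\Gamma_p$ only through the values of $p$ within $\kappa+2$ of $[\tau,\tau']$ or of $b$. By Lemma \ref{lem:exc}, and since $\kappa^{3/2}/b\le n^{\beta-5\delta}$, this sum is w.o.p.~equal to $(1+o(1))b/(2\sigma\sqrt\theta)$. Divide the identity by $b$ and sum over $W$ and $i$. Up to a negligible error, this gives
\[
\E\big(Z^\circ e^{-\theta Z}\big)+O(\kappa^2/b)=\frac{1+o(1)}{2\sigma\sqrt\theta}\,\E\big(Ve^{-\theta Z}\big).
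\]
Both claims now follow from (\ref{eq:most}), because $\kappa^2/b=o(mn^\beta)$ and $mn^\beta\le Cm/\sqrt\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(iii)}]
As $\alpha<1/3$, we may take $\beta=\alpha$. To obtain an initial condition for the differential equation, we first show that
\begin{equation}\label{eq:tight}
\PP(Z>n^{2\alpha+\delta})\to0.
\end{equation}
For an integer $x$ with $1\le x\le\ell_0/6$, let $Z_{\le x}$ be the total length of the bubbles with at most $x$ columns. Take two $6x$-partitions whose offsets differ by $3x$. Each such bubble, with its two neighboring columns, lies in a window $W$ of one of them, and then $\cJ_W\ne\emptyset$ w.o.p. So (\ref{eq:count}) and Lemma \ref{lem:window} give
\[
\E Z_{\le x}\prec m\sqrt x.
\]
In particular, the probability that some bubble has length in $(x/2,x]$ is $\prec m/\sqrt x$.

Let $x_0=\lceil n^{2\alpha+\delta/2}\rceil$. Summing over dyadic multiples of $x_0$, the probability of a bubble with length in $(x_0,\ell_0/12]$ is $\prec n^{-\delta/4}$. The probability of a longer bubble is at most $12\,\E Z/\ell_0\prec n^{(3\alpha-1)/2}$. Finally, $\E Z_{\le x_0}\prec n^{2\alpha+\delta/4}$. These three bounds prove (\ref{eq:tight}).

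Let $\psi_n(z)=\E\exp(-zZ/n^{2\alpha})$. By (\ref{eq:tight}), $\psi_n(n^{-2\delta})\to1$. By Proposition \ref{prop:laplace}, uniformly over $n^{-2\delta}\le z\le A$,
\[
\frac{d}{dz}\Big(e^{\sqrt z/\sigma}\psi_n(z)\Big)=e^{\sqrt z/\sigma}\Big(\psi_n'(z)+\frac{\psi_n(z)}{2\sigma\sqrt z}\Big)=\frac{o(1)}{\sqrt z}.
\]
Integrating, and recalling that $A$ is arbitrary, we get $\psi_n(z)\to e^{-\sqrt z/\sigma}$ for every $z>0$. This is the Laplace transform of $1/(2\sigma^2\xi^2)$. By (\ref{eq:tight}) and the second claim of Proposition \ref{prop:laplace}, $(D-2Z)/n^{2\alpha}\to0$ in probability, so the statement for $D$ follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(iv)}]
The upper bounds on $Z$ and $D$ follow from (i) and Markov's inequality. For the lower bound, take any $0<\beta<1/3$ and $\theta=n^{-2\beta}$ in Proposition \ref{prop:laplace}. Since $Ze^{-\theta Z}\le1/\theta$,
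\[
\E e^{-\theta Z}\le2\sigma n^\beta/m+o(1)\to0.
\]
Hence $D/2\ge Z\ge n^{2\beta}$ with probability tending to one.
\end{proof}

\section{Conclusions and Remarks}

An increasing affine change of the weights does not change the geodesics. Theorem \ref{thm:main} therefore applies to any non-degenerate, finitely supported lattice law, with $\sigma$ replaced by $\sigma/d$ if the span is $d$. For example, it applies to any two-valued law with probabilities $p$ and $1-p$, with $\sigma$ replaced by $\sqrt{p(1-p)}$.

For the weights considered here and $0<\alpha<1$, part (i) shows that, to leading order, the intersection and the union deviate from a single path by opposite amounts:
\[
\E\,Card(\mathcal G)=N-\frac{1+o(1)}{\sigma}\sqrt{nm},\qquad\E\,Card(\mathcal U)=N+\frac{1+o(1)}{\sigma}\sqrt{nm}.
\]
Replacing their sizes by the length of one geodesic, as in \cite{HX}, thus loses nothing to first order. The restriction $\alpha<1/3$ in that paper has a different origin from the threshold found here. It comes from the use of Hoeffding's martingale inequality, whereas here the behavior of the geodesics itself changes.

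Three cases are left open. At $\alpha=1/3$ we have determined only the mean and the exponent. We expect $Z_n/n^{2/3}$ to have a non-degenerate infinitely divisible limit. Ties involving several vertical steps should then matter, and Lemma \ref{lem:move} does not describe them. For finitely supported laws that are not lattice laws, such as the uniform law on $\{0,1,\sqrt2\}$, a tie imposes at least two integer constraints, and we expect different exponents. Finally, the proofs use that $n/m$ grows like a power of $n$, so they do not reach the square grid.

\end{document}
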